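# Nonexistence of the best orthogonal fit of the generalized logistic function to monotonic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** *For increasing data lying strictly between zero and the saturation level, a best generalized logistic curve in the sense of orthogonal distances is known to exist among the curves with nonnegative growth rate. We determine when this sign restriction can be removed. With equal weights, a best curve of unrestricted sign exists for all such data on $m$ points if and only if $m\le4$ for least orthogonal absolute deviations, and if and only if $m\le5$ for total least squares. For the first criterion we also characterize all weights that guarantee existence, and show that with equal weights the restriction multiplies the optimal value by at most $\lfloor (m-1)/2\rfloor$, which is sharp. For symmetric nodes and weights a best curve always exists.*

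**Key words:** *generalized logistic function, least orthogonal absolute deviations, total least squares, existence problem*

**AMS subject classifications:** 65D10, 62J02

## 1. Introduction

For a given saturation level $A>0$ and asymmetry coefficient $\gamma>0$, the solutions of Nelder's equation $y'=cy(1-(y/A)^\gamma)$ with values in $(0,A)$ are the generalized logistic functions (see [11])

$$f(t;b,c)=\frac{A}{(1+be^{-c\gamma t})^{1/\gamma}},\qquad (b,c)\in\Omega:=(0,\infty)\times\mathbb R .$$

Throughout the paper, *data* are triples $(w_i,t_i,f_i)$, $i=1,\dots,m$, $m\ge3$, with $w_i>0$, $t_1<\dots<t_m$ and $0<f_i<A$. They are *increasing* if $f_1\le\dots\le f_m$. For a closed set $\Gamma\subset\mathbb R^2$, let $d_i$ be the Euclidean distance from $P_i=(t_i,f_i)$ to $\Gamma$, and put

$$F_p(\Gamma)=\sum_{i=1}^m w_id_i^{\,p},\qquad 1\le p<\infty .$$

We write $F_p(b,c)$ when $\Gamma$ is the graph of $f(\cdot\,;b,c)$. Minimizing $F_1$ is the least orthogonal absolute deviations problem (LOAD, see [12]), and minimizing $F_2$ is the total least squares problem (TLS).

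For ordinary least squares, sufficient conditions for the existence of optimal parameters are given in [4], and necessary and sufficient ones, for the three-parameter logistic function, in [6]. For orthogonal distances, existence theorems for the exponential and related models are proved in [5], [7], [10] and [13]. The closest result is due to Marošević [9]: for increasing data, $F_1$ attains its infimum on

$$S=\{(b,c)\in\Omega: c\ge0\}.$$

It is remarked there that the same holds for $F_2$.

The restriction $c\ge0$ looks harmless. For vertical residuals it is harmless, because a decreasing curve never fits increasing data better than a suitable constant. We show that for orthogonal distances it is essential. Put

$$E_S=\inf_S F_p,\qquad E=\inf_\Omega F_p .$$

In Section 2 we construct open sets of strictly increasing data for which $E<E_S$, the infimum $E$ is not attained, and $c\to-\infty$ along every minimizing sequence. We then determine exactly when nonexistence can occur: for $p=1$ with arbitrary weights (Theorem 1), and for $1\le p\le2$ with equal weights (Theorem 2). In Section 3 we find the supremum of $E_S/E$ for equal weights, exactly for $p=1$ and asymptotically in $m$ for every $p$ (Theorem 3). Finally, symmetric nodes and weights restore existence (Theorem 4). To our knowledge, neither the examples nor these bounds have appeared before.

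## 2. The existence problem

We use two properties of the model. First,

$$g(y)=-\tfrac1\gamma\ln\big((A/y)^\gamma-1\big)$$

is an increasing homeomorphism of $(0,A)$ onto $\mathbb R$, and the model curves are exactly the curves

$$g(y)=ct+a,\qquad a,c\in\mathbb R, \tag{1}$$

where $a=-(\ln b)/\gamma$ (cf. [7]). Second, there are $\alpha,\beta>0$, depending only on $\gamma$, such that both $z=f$ and $z=A-f$ satisfy

$$|z'|\le\beta|c|z\ \text{ everywhere},\qquad |z'|\ge\alpha|c|z\ \text{ wherever } z\le A/2. \tag{2}$$

Indeed, with $x=z/A$ we have $|z'|=|c|z\psi(x)$, where $\psi(x)$ is $1-x^\gamma$ or $(1-x)(1-(1-x)^\gamma)/x$, respectively. Both functions extend continuously to $[0,1]$ and are positive on $[0,1/2]$.

The map $(t,y)\mapsto(-t,A-y)$ takes increasing data to increasing data, numbered in reverse order. It takes the model to a family which again satisfies (1) and (2), with $-g(A-y)$ in place of $g(y)$. Our arguments apply equally to that family. We refer to this as *reflection*.

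By Minkowski's inequality, $F_p(\Gamma)^{1/p}$ is Lipschitz in the points $P_i$, uniformly in $\Gamma$. Hence $E_S$ depends continuously on these points.

Steep model curves approach the *steps*

$$\Lambda^+_\tau=\big((-\infty,\tau]\times\{0\}\big)\cup\big(\{\tau\}\times[0,A]\big)\cup\big([\tau,\infty)\times\{A\}\big),$$

$$\Lambda^-_\tau=\big((-\infty,\tau]\times\{A\}\big)\cup\big(\{\tau\}\times[0,A]\big)\cup\big([\tau,\infty)\times\{0\}\big).$$

The first lemma recasts the argument of [9] for general $p$. Its last assertion is an instance of the existence level principle (see [2], [3]).

**Lemma 1.** *Let the data be increasing and $p\ge1$.*

*(i) For every $\tau$ there is $(b,c)\in S$ with $F_p(b,c)\le F_p(\Lambda^+_\tau)$. In particular, $E_S\le\sum w_i|t_i-\tau|^p$.*

*(ii) $E\le F_p(\Lambda^-_\tau)$ for every $\tau$.*

*(iii) $F_p$ attains its infimum on $S$. If $E_S\le F_p(\Lambda^-_\tau)$ for all $\tau$, it also attains its infimum on $\Omega$.*

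**Proof.** (i) Moving $\tau$ to the nearest point of $[t_1,t_m]$ increases no distance, so let $(\tau,y_0)$ lie on the polygonal line $P_1\dots P_m$. Take the curve $g(y)=g(y_0)+c(t-\tau)$ with $c$ large. If $t_i>\tau$, then $f(\tau)\le f_i\le f(t_i)<A$. Hence $d_i\le\min\{t_i-\tau,A-f_i\}$, which is the distance from $P_i$ to $\Lambda_\tau^+$. The case $t_i<\tau$ is analogous, and $d_i=0$ if $t_i=\tau$.

(ii) Every point of $\Lambda^-_\tau$ is a limit of points of the curves $g(y)=c(t-\tau)$ as $c\to-\infty$.

(iii) Take a minimizing sequence in $S$ or in $\Omega$, with coefficients $c_n,a_n$ in (1). The points of these curves nearest to $P_i$ are bounded. Along a subsequence they converge to points $Q_i$, and the infimum equals $\sum w_i|P_i-Q_i|^p$. After passing to a further subsequence, one of the following holds.

- Both $c_n$ and $a_n$ have finite limits. Then all $Q_i$ lie on the limiting model curve.
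- The sequence $c_n$ is bounded and $a_n\to\pm\infty$. Then all $Q_i$ lie on one of the lines $y=0$, $y=A$.
- We have $c_n\to\pm\infty$ and $-a_n/c_n\to\tau\in[-\infty,\infty]$. Then all $Q_i$ lie on $\Lambda^\pm_\tau$ if $\tau$ is finite, and on one of those two lines otherwise.

The two lines fit worse than the constants $f_1$ and $f_m$, respectively, and $\Lambda_\tau^+$ is covered by (i). So the infimum on $S$ is attained. Under the additional hypothesis, the minimizer on $S$ is also at least as good as every $\Lambda^-_\tau$, so the infimum on $\Omega$ is attained. $\square$

**Lemma 2.** *Let $d$ denote the distance to a model curve with $c\le0$. If $s\le t$ and $u\le v$, then*
$$d(s,u)+d(t,v)\ge\min\{t-s,\;v-u\}.$$

**Proof.** Let $(s',u')$ and $(t',v')$ be corresponding nearest points. The curve is nonincreasing, so $t'\le s'$ or $v'\le u'$. In the first case $t-s\le|t-t'|+|s-s'|$. In the second, $v-u\le|v-v'|+|u-u'|$. $\square$

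We now give the construction. All points but the last form a steep cluster close to the lower asymptote, and the last lies far to the right, at the height of the top of the cluster. An increasing curve that passes near the last point is almost flat at the cluster. A decreasing curve can fall through the whole cluster and then follow the asymptote.

**Proposition 1.** *Let $p\ge1$, the weights and $k\in\{1,\dots,m-2\}$ be given. Put $L=w_1+\dots+w_k$ and $U=w_{k+1}+\dots+w_{m-1}$, and suppose that*

$$K:=\min_{\mu\in\mathbb R}\big(L|\mu|^p+U|1-\mu|^p\big)>w_m .$$

*Then for every $r\in(1,K/w_m)$ there is a nonempty open set of strictly increasing data $(t_i,f_i)_{i=1}^m\in\mathbb R^{2m}$ for which $E_S>rE$, the functional $F_p$ does not attain its infimum on $\Omega$, and $c_n\to-\infty$ along every minimizing sequence.*

**Proof.** Multiplying $t$, $y$ and $A$ by a common factor maps model curves to model curves and multiplies all distances by that factor. So it suffices to treat $A=T$ for one large $T$. Consider the strictly increasing data with

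$$|t_i|<1/T\ \ (i<m),\qquad |t_m-T|<1,$$
$$0<f_i<1/T\ \ (i\le k),\qquad |f_i-1|<1/T\ \ (i>k),$$
$$t_{i+1}-t_i<f_{i+1}-f_i\qquad(i\le m-2). \tag{3}$$

They form a nonempty open set, and all estimates below are uniform on it.

Fix $\theta$ with $rw_m<\theta<K$. By Lemma 1(ii), for large $T$,

$$E\le F_p(\Lambda_0^-)\le (L+U)T^{-p}+w_m(1+1/T)^p<\theta/r. \tag{4}$$

Let $(b,c)$ be any point with $F_p(b,c)\le\theta$, and let $(u_i,v_i)$ be a point of its curve nearest to $P_i$. There is $R$, depending only on $\theta$, $p$ and the weights, such that

$$|u_i|\le R\ \ (i<m),\qquad u_m\ge T-R,\qquad 0<v_i\le R\ \ (i\le m).$$

Take $T>\max\{2R,24\}$. By monotonicity, $f\le R\le A/2$ between any two of the $u_i$. Hence (2) gives, for $i<m$,

$$|v_i-v_1|\le2\beta R^2|c|,\qquad v_i\le Re^{-\alpha c(T-2R)}\ \text{ if } c>0, \tag{5}$$

and

$$v_m\le Re^{-\alpha|c|(T-2R)}\quad\text{if } c<0. \tag{6}$$

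**Step 1: $c$ is negative.** By Minkowski's inequality and the definition of $K$,

$$\theta^{1/p}\ge\Big(\sum_{i<m}w_i|f_i-v_i|^p\Big)^{1/p}\ge K^{1/p}-(L+U)^{1/p}\Big(\frac1T+\max_{i<m}|v_i-v_1|\Big).$$

Since $\theta<K$, for large $T$ the maximum is bounded below by a positive constant independent of $T$. The first estimate in (5) therefore gives $|c|\ge c_0$, with $c_0>0$ independent of $T$. For large $T$ the second estimate excludes $c\ge c_0$. Thus $c\le-c_0$. Together with (4), this gives $E_S\ge\theta>rE$.

**Step 2: a decreasing step is strictly better than $(b,c)$.** Extend the polygonal line $P_1\dots P_{m-1}$ by vertical rays, downwards from $P_1$ and upwards from $P_{m-1}$. The curve meets the extended line at a point $(\tau,y_0)$, where $t_1\le\tau\le t_{m-1}$. By (3), for every $i<m$ either $0\le t_i-\tau\le f_i-y_0$ or $0\le\tau-t_i\le y_0-f_i$. Lemma 2, applied to $(\tau,y_0)$ and $P_i$, gives

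$$d_i\ge|t_i-\tau|\qquad(i<m). \tag{7}$$

Put $\eta=\min\{1/(3\beta),c_0/8\}$. We claim that for $j=1$ or $j=m-1$,

$$d_j\ge|t_j-\tau|+\eta/|c|. \tag{8}$$

Suppose that $y_0\le1/2$, and take $j=m-1$. If $v_j<3/4$, then
$$d_j>1/4-1/T\ge|t_j-\tau|+1/8,$$
which implies (8). If $v_j\ge3/4$, then (2) gives $\tau-u_j\ge\ln(3/2)/(\beta|c|)$, and (8) follows from $d_j\ge t_j-u_j$.

Suppose that $y_0>1/2$, and take $j=1$. If $v_1>1/4$, then again $d_1>1/4-1/T$. Otherwise $u_1-\tau\ge\ln2/(\beta|c|)$ and $d_1\ge u_1-t_1$. This proves (8).

For the last point, convexity gives $d_m^p\ge|f_m-v_m|^p\ge f_m^p-p2^{p-1}v_m$. On the other hand,

$$E\le F_p(\Lambda_\tau^-)\le\sum_{i<m}w_i|t_i-\tau|^p+w_mf_m^p .$$

Put $w=\min_i w_i$. From (6)–(8) and the inequality $(x+y)^p\ge x^p+y^p$ for $x,y\ge0$, we obtain

$$F_p(b,c)-E\ \ge\ \frac{w\eta^p}{|c|^p}-w_mp2^{p-1}Re^{-\alpha|c|(T-2R)}\ \ge\ \frac{w\eta^p}{2|c|^p}.$$

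The last inequality holds for large $T$ because $\sup_{x\ge c_0}x^pe^{-\alpha x(T-2R)}\to0$.

This estimate is valid whenever $F_p(b,c)\le\theta$, and $E<\theta$. So there is no minimizer, and $c_n\to-\infty$ along every minimizing sequence. $\square$

**Example 1.** A gap between $E_S$ and $E$ already appears for moderate numbers. Let $A=100$, $\gamma=p=w_i=1$, and take the points

$$(0,\,0.01),\quad(0.001,\,0.02),\quad(0.002,\,0.98),\quad(0.003,\,0.99),\quad(100,\,1).$$

Then $E\le F_1(\Lambda^-_{0.001})=1.004$. Suppose that $c\ge0$ and $F_1(b,c)\le1.8$. Then $f\le2.8$ and $f'\ge0.97cf$ on $(-\infty,98.2]$, so $f'\le2.8ce^{-93c}<0.012$ on $[-2,2]$. The points nearest to $P_1,\dots,P_4$ lie over this interval, so their heights differ by less than $0.05$. Hence $(d_1+d_4)+(d_2+d_3)>0.93+0.91$, a contradiction. Thus $E_S\ge1.8$.

To show that the construction is optimal, we need good increasing curves.

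**Lemma 3.** *Let the data be increasing and $p=1$. Then*
$$E_S\le\omega\min\{t_m-t_1,\;f_m-f_1\}$$
*in each of the following cases.*

*(i) All $w_i=1$, and $\omega=\lfloor(m-1)/2\rfloor$.*

*(ii) $\omega=\min\{w_1,w_m\}$, and $W:=w_2+\dots+w_{m-1}$ satisfies*

$$W\le\min\{w_1,w_m\}\qquad\text{or}\qquad w_1=w_m\ge W-\min\{w_2,w_{m-1}\}. \tag{9}$$

**Proof.** By continuity we may assume that the data are strictly increasing. Let $(x_i)$ and $(y_i)$ be any strictly increasing sequences of length $m$. A *run* of an affine function $\ell$ is a set of consecutive indices on which the residuals $y_i-\ell(x_i)$ are all positive or all negative. We first find $\ell$ with positive slope such that

$$y_1\le\ell(x_1),\qquad\ell(x_m)\le y_m,\qquad\text{every run has total weight at most }\omega. \tag{10}$$

**Case (i).** Let $k=\lceil m/2\rceil$ and
$$\ell_\lambda(x)=\max\{y_1+\lambda(x-x_1),\ y_k+\lambda(x-x_k)\}.$$
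This function is affine with slope $\lambda$, and $\ell_0\equiv y_k$. Take the least $\lambda>0$ for which $\ell_\lambda(x_i)=y_i$ for some $i>k$. The residuals at $1$ and $k$ are nonpositive, and one of them is zero. The residuals at $i>k$ are nonnegative, and one of them is zero. So every run is a proper subset of $\{1,\dots,k\}$ or of $\{k+1,\dots,m\}$, and has at most $k-1=\omega$ elements.

**Case (ii).** Take the line through $(x_1,y_1)$ and $(x_m,y_m)$. It satisfies (10) under the first alternative of (9). It does so under the second too, unless $\{2,\dots,m-1\}$ is a run. In that event decrease the slope until the line first meets an inner point, turning it about the last point if the inner residuals are positive, and about the first point if they are negative. The slope stays positive. Every run is now $\{1\}$, $\{m\}$, or a block of inner indices omitting $2$ or $m-1$. So (10) holds.

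Apply this construction to $(x_i,y_i)=(t_i,g(f_i))$, and put $z_i=f_i$, $\varphi_i=g^{-1}(\ell(t_i))$. Both sequences increase and lie in $[z_1,z_m]$. For every level $\xi$, the sets $\{i:z_i>\xi\}$ and $\{i:\varphi_i>\xi\}$ are final segments of $\{1,\dots,m\}$. Their symmetric difference $I_\xi$ is therefore empty or a run, and

$$E_S\le\sum_iw_i|z_i-\varphi_i|=\int_{z_1}^{z_m}\sum_{i\in I_\xi}w_i\,d\xi\le\omega(z_m-z_1).$$

Next apply it to $(x_i,y_i)=(g(f_i),t_i)$, with $z_i=t_i$ and $\varphi_i=\ell(g(f_i))$. The curve $t=\ell(g(y))$ is a model curve with $c>0$, and $|z_i-\varphi_i|$ is its horizontal distance from $P_i$. The same calculation gives $E_S\le\omega(t_m-t_1)$. $\square$

We can now settle the LOAD problem for every choice of weights.

**Theorem 1.** *Let $p=1$, and let $A$, $\gamma$ and the weights $w_1,\dots,w_m$ be given. The following are equivalent.*

*(i) For all increasing data with these weights, $F_1$ attains its infimum on $\Omega$.*

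*(ii) For all increasing data with these weights, $E_S=E$.*

*(iii) The weights satisfy (9).*

*For equal weights these statements hold if and only if $m\le4$. Whenever they fail, there is no minimizer for a nonempty open set of strictly increasing data.*

**Proof.** Assume (iii), and let $\omega=\min\{w_1,w_m\}$. For $c\le0$, Lemmas 2 and 3 give

$$F_1(b,c)\ge\omega(d_1+d_m)\ge\omega\min\{t_m-t_1,f_m-f_1\}\ge E_S .$$

This proves (ii), and (ii) implies (i) by Lemma 1(iii).

Assume that (iii) fails, so that in particular $W>\min\{w_1,w_m\}$. For $p=1$ the hypothesis of Proposition 1 reads $\min\{L,U\}>w_m$.

If $w_1\ne w_m$, we may suppose by reflection that $w_1>w_m$, and the hypothesis holds with $k=1$. If $w_1=w_m$, then $W-\min\{w_2,w_{m-1}\}>w_m$, which forces $m\ge4$. By reflection we may suppose that $W-w_2>w_m$, and the hypothesis holds with $k=2$. In both cases (i) fails on an open set.

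For equal weights, (9) says that $m-3\le1$. $\square$

Total least squares allows exactly one more point.

**Theorem 2.** *Let $A$, $\gamma$ and $p\in[1,2]$ be given, and let all $w_i=1$. The functional $F_p$ attains its infimum on $\Omega$ for all increasing data on $m$ points if and only if*

$$m\le4,\qquad\text{or}\qquad m=5\ \text{ and }\ p=2 .$$

*In all other cases there is no minimizer for a nonempty open set of strictly increasing data.*

**Proof.** Apply Proposition 1 with $k=2$. If $m\ge5$ and $p<2$, then $K\ge2^{2-p}>1$. If $m\ge6$ and $p=2$, then $K=LU/(L+U)\ge6/5$. This proves the negative assertions.

Now let $m\le4$, or $m=5$ and $p=2$. Fix $\tau$, let $d_i$ be the distances to $\Lambda_\tau^-$, and put $G=\sum d_i^p$. By Lemma 1(iii) it suffices to prove that $E_S\le G$. By continuity we may assume that the data are strictly increasing.

Put $B=f_m-f_1$. We first show that $E_S\le B^p$. For $m\le4$, Lemmas 3(i) and 1(iii) provide a curve with $c\ge0$ whose distances have sum at most $B$, so their $p$-th powers have sum at most $B^p$. For $m=5$, let $(\sigma,\mu)$ be the point of the polygonal line $P_1\dots P_5$ at height $\mu=(f_1+f_5)/2$. Take the least $c\ge0$ for which the curve $g(y)=g(\mu)+c(t-\sigma)$ contains a data point. Each $f(t_i)$ then lies between $\mu$ and $f_i$, and one residual vanishes. Hence $E_S\le4(B/2)^2=B^2$.

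We may therefore assume that $d_i<B$ for all $i$. Call $i$ *low* if $f_i<t_i-\tau$, and *high* if $A-f_i<\tau-t_i$. Then

$$d_i=\begin{cases}f_i,& i\text{ low},\\ A-f_i,& i\text{ high},\\ |t_i-\tau|,&\text{otherwise.}\end{cases}$$

Since $f_m>B$ and $A-f_1>B$, the index $m$ is not low and the index $1$ is not high. If no index is low or high, Lemma 1(i) gives $E_S\le G$.

Reflection interchanges low and high indices, so we may assume that a low index exists. Let $j<m$ be the largest one. For $i>j$ we have $d_i=t_i-\tau>(t_i-t_j)+f_j$. Consequently

$$G\ge\sum_{i<j}d_i^p+(m-j+1)f_j^p+\sum_{i>j}(t_i-t_j)^p, \tag{11}$$

whereas

$$E_S\le F_p(\Lambda^+_{t_j})\le\sum_{i<j}f_i^p+\sum_{i>j}(t_i-t_j)^p. \tag{12}$$

So $E_S\le G$ if $j-1\le m-j+1$. This leaves only $m=5$, $j=4$, $p=2$.

In that case, (11) and (12) still suffice if $d_i\ge f_i$ for some $i\le3$. So assume that $d_i<f_i$ for all $i\le3$. None of these indices is low. If $i\in\{2,3\}$ were high, then $A-f_i<\tau-t_1=d_1<f_1$, whence $B<A-f_1<f_i<f_4=d_4$, a contradiction.

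For a set of indices $I$, write $V(I)=\min_s\sum_{i\in I}(t_i-s)^2$. We have shown that

$$G=f_4^2+\sum_{i\ne4}(t_i-\tau)^2\ge f_4^2+V(1,2,3,5). \tag{13}$$

We combine two upper bounds for $E_S$. The increasing step at $(t_4+t_5)/2$ gives

$$E_S\le3f_4^2+V(4,5). \tag{14}$$

For the second bound, let $\mathbf t$ and $\mathbf g$ be the vectors $(t_i)$ and $(g(f_i))$ with their means subtracted. For $k=1,\dots,4$, let $\mathbf s_k$ be the indicator vector of $\{i>k\}$, with its mean subtracted and scaled to unit length. Then $\langle\mathbf t,\mathbf s_k\rangle>0$, and $\mathbf g=\sum\lambda_k\mathbf s_k$ with $\lambda_k>0$. Since $|\mathbf g|\le\sum\lambda_k$, there is $k$ such that

$$\langle\mathbf t,\mathbf g\rangle/|\mathbf g|\ge\langle\mathbf t,\mathbf s_k\rangle>0 .$$

The least squares line of $t_i$ on $g(f_i)$ thus has positive slope, and defines a model curve with $c>0$. Its horizontal residuals give

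$$E_S\le|\mathbf t|^2-\frac{\langle\mathbf t,\mathbf g\rangle^2}{|\mathbf g|^2}\le|\mathbf t|^2-\langle\mathbf t,\mathbf s_k\rangle^2=V(1,\dots,k)+V(k+1,\dots,5). \tag{15}$$

Add (14) to twice (15). In view of (13), it remains to prove that

$$V(4,5)+2V(1,\dots,k)+2V(k+1,\dots,5)\le3V(1,2,3,5). \tag{16}$$

Adjoining a point to $n$ points increases $V$ by $n/(n+1)$ times its squared distance from their mean. With $h=t_5-t_3$, this yields

$$V(1,2,3,5)\ge V(1,2,3,4),\qquad V(1,2,3,5)\ge V(1,2,3)+\tfrac34h^2 .$$

Also, $V(4,5)\le\frac12h^2$ and $V(3,4,5)\le\frac23h^2$. For $k=4$, (16) follows at once. For $k=2,3$, its left side is at most $2V(1,2,3)+\frac{11}6h^2$, and $\frac{11}6<\frac94$. For $k=1$, put $x=t_4-(t_2+t_3)/2>0$ and $y=t_5-t_4>0$. The left side equals

$$2V(2,3)+2(x^2+xy+y^2)\le3V(2,3)+2(x+y)^2=3V(2,3,5)\le 3V(1,2,3,5).$$

This proves (16). $\square$

## 3. The cost of the sign restriction

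For unit weights, let $\rho_p(m)$ be the least constant such that $E_S\le\rho_p(m)E$ for all increasing data on $m$ points. It measures how far the solution provided by [9] can be from the infimum over the whole model.

**Theorem 3.** *Let $A,\gamma>0$.*

*(i) $\rho_1(m)=\lfloor(m-1)/2\rfloor$ for every $m\ge3$.*

*(ii) For each fixed $p\ge1$, $\rho_p(m)=2^{-p}m+O(m^{1-1/(2p)})$ as $m\to\infty$. In particular, $\rho_2(m)\sim m/4$.*

**Proof.** With $k=\lfloor(m-1)/2\rfloor$ in Proposition 1, we have $K\ge2^{1-p}k$. Hence $\rho_p(m)\ge2^{1-p}k$ whenever this number exceeds $1$. Moreover, $\rho_p(m)\ge1$, because $E\le E_S$, and $E_S>0$ when the points $(t_i,g(f_i))$ are not collinear. This gives both lower bounds. For the upper bounds it suffices to compare $E_S$ with $F_p(b,c)$ for $c\le0$.

**Case (i).** Lemmas 3(i) and 2 give $E_S\le k(d_1+d_m)\le kF_1(b,c)$.

**Case (ii).** Write $F_p(b,c)=\delta^p$ and $\varepsilon=m^{-1/(2p)}$. Every $d_i$ is at most $\delta$, and fewer than $\sqrt m$ of them exceed $\varepsilon\delta$. Let $j$ and $l$ be the first and the last index with $d_i\le\varepsilon\delta$. Fewer than $\sqrt m$ indices lie outside $[j,l]$.

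By Lemma 2 we can name the sequences $(t_i)$ and $(f_i)$ as $(x_i)$ and $(y_i)$, in some order, so that $x_l-x_j\le2\varepsilon\delta$. By Lemma 1(i), and because constants are model curves,

$$E_S\le\sum_i|x_i-x_j|^p,\qquad E_S\le\sum_i\Big|y_i-\frac{y_j+y_l}2\Big|^p .$$

If $x_m-x_1\le4\delta$, the first bound gives $E_S\le(2^p+4^p)\sqrt m\,\delta^p$.

If $x_m-x_1>4\delta$, then $y_m-y_1\le2\delta$ by Lemma 2. Also, $x_m-x_j>2\delta$ or $x_l-x_1>2\delta$. Accordingly, Lemma 2 bounds $y_m-y_j$ or $y_l-y_1$ by $(1+\varepsilon)\delta$. In either case $y_l-y_j\le(1+\varepsilon)\delta$, and the second bound gives

$$E_S\le\big(2^{-p}(1+\varepsilon)^pm+2^p\sqrt m\big)\delta^p.\qquad\square$$

The nodes in Proposition 1 are far from symmetric. The last theorem shows that some asymmetry of the nodes or weights is necessary. It covers, in particular, equidistant nodes with equal weights. The proof uses an exchange inequality of the kind familiar from rearrangement theory (see [8], and [1] for vertical errors).

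**Theorem 4.** *Let the data be increasing, with $t_i+t_{m+1-i}=t_1+t_m$ and $w_i=w_{m+1-i}$ for all $i$.*

*(i) For every $p\ge1$, the functional $F_p$ attains its infimum on $\Omega$.*

*(ii) If $p\ge2$, then $E_S=E$.*

**Proof.** Translate so that $t_1+t_m=0$. Let $d$ be the distance to a set $\Gamma$, and let $\Gamma'$ be the mirror image of $\Gamma$ in the line $t=0$. The distance from $P_i$ to $\Gamma'$ is $d(t_{m+1-i},f_i)$. Pairing $i$ with $m+1-i$, we see that $F_p(\Gamma')\le F_p(\Gamma)$ provided that

$$d(s,v)^p+d(t,u)^p\le d(s,u)^p+d(t,v)^p\qquad(s\le t,\ \ 0<u\le v<A). \tag{17}$$

**Case (i).** For $\Gamma=\Lambda_\tau^-$ we have

$$d(t,y)^p=\min\{(t-\tau)_+^p,\,y^p\}+\min\{(\tau-t)_+^p,\,(A-y)^p\}.$$

Each summand satisfies (17), since $\min\{x,y'\}+\min\{x',y\}\le\min\{x,y\}+\min\{x',y'\}$ for $x\le x'$ and $y\le y'$. As $\Gamma'=\Lambda^+_{-\tau}$, parts (i) and (iii) of Lemma 1 apply.

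**Case (ii).** Let $\Gamma$ be a model curve with $c\le0$. Then $\Gamma'$ is a model curve with $c\ge0$, so it suffices to prove (17). Let $Q=(s',u')$ and $Q^*=(t',v')$ be points of $\Gamma$ nearest to $(s,u)$ and $(t,v)$, respectively.

If $v'\le u'$, pair $(s,v)$ with $Q$ and $(t,u)$ with $Q^*$. The sum of the squared distances changes by $2(v-u)(v'-u')\le0$. Otherwise $t'\le s'$, and we pair $(s,v)$ with $Q^*$ and $(t,u)$ with $Q$. The change is then $2(t-s)(t'-s')\le0$. This proves (17) for $p=2$.

The region above $\Gamma$ is mapped into itself by translations with nonnegative coordinates. So a point of the rectangle $[s,t]\times[u,v]$ lying above $\Gamma$ has distance at most $d(t,v)$ from it. Likewise, a point of the rectangle lying below $\Gamma$ has distance at most $d(s,u)$.

Thus both the sum and the maximum of the pair $d(s,v)^2,\,d(t,u)^2$ are at most those of the pair $d(s,u)^2,\,d(t,v)^2$. Since $x\mapsto x^{p/2}$ is convex and increasing, (17) follows for all $p\ge2$. $\square$

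**Remark 1.** *The substitution $t\mapsto-t$ gives the same results for decreasing data, with $S$ replaced by $\{(b,c)\in\Omega:c\le0\}$ and the numbering reversed. The substitution $y\mapsto-y$ gives their counterparts for $A<f_i<0$.*

**Remark 2.** *For $p>2$ and equal weights, Proposition 1 gives nonexistence as soon as $\lfloor(m-1)/2\rfloor>2^{p-1}$. We have not determined the least $m$ for which existence fails when $p>2$, nor the exact value of $\rho_p(m)$ when $p>1$.*
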